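\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\Prob}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[Linear SARSA without an exploration floor]{Stability and convergence of SARSA with linear function approximation: Online updates without an exploration floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
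We study SARSA with linear function approximation, without projection, in finite Markov decision problems (MDPs) with a random horizon or with discounting. The weights and the policy may change at every step, and the features are arbitrary. We prove that the weights are bounded with probability one under every rule for choosing actions. We then prove that they converge with probability one if the logarithms of the action probabilities are Lipschitz in the weights, with a constant below an explicit threshold. The threshold does not depend on how rarely any state or action is visited, so ordinary softmax policies are covered. For $\varepsilon$-soft policies it permits a Lipschitz constant proportional to $\varepsilon$, and an example shows that this order is optimal.
\end{abstract}

\maketitle

\section{Introduction}
A reinforcement learning agent estimates the values of its actions from experience, and uses the estimates to decide what to try next. In the temporal difference algorithm SARSA, the policy being evaluated is also the one that collects the data. With one estimate for each state-action pair, SARSA converges under suitable exploration \cite{singh}. With linear function approximation and a fixed policy it converges as well \cite{bt,tvr}, even for linearly dependent features \cite{wang}. The difficulty arises when the policy depends on the weights of the approximation. Describing this case is the first of the open problems listed by Sutton \cite{sutton}.

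For softmax policies, de Farias \& Van Roy \cite{dfvr} established that the mean dynamics have a fixed point. Gordon \cite{gordon} showed that the weights approach a bounded region when an $\varepsilon$-greedy policy is held fixed during each episode. Perkins \& Precup \cite{pp} obtained convergence to a point for a variant that evaluates each policy completely. They assumed that the policy is $\varepsilon$-soft, meaning that every action has probability at least $\varepsilon$, and that it has a small Lipschitz constant. Melo et al.\ \cite{melo} treated online updates in uniformly ergodic discounted problems. Rates for projected versions were given by Zou et al.\ \cite{zou} and Mangold et al.\ \cite{mangold}. In these last three papers the Lipschitz constant has to be small compared with an eigenvalue of the mean update matrix, and this eigenvalue degenerates when some states are rarely visited.

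Less is known for policies that react strongly to the weights. Zhang et al.\ \cite{zhang} allow any Lipschitz constant and prove convergence to a region, but they project the weights onto a ball and assume uniform ergodicity. Gopalan \& Thoppe \cite{gt} analyse $\varepsilon$-greedy policies in a model where the samples are drawn from stationary distributions. For linear Q-learning, Meyn \cite{meyn} and Liu et al.\ \cite{liu} prove boundedness under a softmax policy whose temperature grows with the weights. For a Q-learning rule with aggregated state-action pairs and softmax choice, Satpathy \cite{satpathy} proves boundedness and gives an example of almost sure cycling.

Our starting point is the theorem of Palmborg \cite{palmborg} for random horizon MDPs. It gives convergence with probability one for $\varepsilon$-soft policies whose Lipschitz constant is below an unspecified $C_0$, when the weights and the policy are updated only at the ends of episodes. It also assumes linearly independent features, reachability of all states, and that either every state can start an episode or every action can end one. The online algorithm is left open there.

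We prove three results. First, the weights are bounded for \emph{every} behaviour, including greedy, $\varepsilon$-greedy and history-dependent rules and any schedule of decaying exploration. To our knowledge, boundedness of unprojected online SARSA along a single trajectory had not been proved even for $\varepsilon$-greedy policies. Second, we extend the theorem of \cite{palmborg} to online updates, with an explicit threshold, and remove $\varepsilon$-softness together with the three further assumptions just listed. Both results also hold for infinite horizon discounted problems, without any ergodicity assumption. Third, we show that the resulting order $C_0\asymp\varepsilon$ cannot be improved.

Section \ref{sec:MDP} introduces the decision problem and Section \ref{sec:SARSA} the algorithm. The theorems are stated and proved in Section \ref{sec:conv}, and their limitations are discussed in Section \ref{sec:disc}.

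\section{Markov decision problem}\label{sec:MDP}
Let $\cS^+$ be a finite set of states, $\cS\subseteq\cS^+$ the non-terminal states, $\cA$ a finite set of actions, and $\cX=\cS\times\cA$. From the pair $x=(s,a)$ the process moves to $s'\in\cS^+$ with probability $p(s'\mid x)$ and yields the reward $r(x,s')$. Fix $r_{\max}>0$ with $|r(x,s')|\le r_{\max}$. Episodes start from a distribution $\lambda$ on $\cS$, and rewards are discounted by $\gamma\in(0,1]$.

A stationary policy is \emph{proper} if it leads to termination with probability one from every state. The random horizon problem of \cite{palmborg} has $\gamma=1$ and only proper policies. The infinite horizon discounted problem has $\gamma<1$ and $\cS^+=\cS$.

For a proper policy $\pi$, let $P_\pi$ be the matrix on $\cX$ with entries $P_\pi(x,(s',a'))=p(s'\mid x)\pi(a'\mid s')$. Let $\eta_\pi(x)$ be the expected number of visits to $x$ in an episode, let $D_\pi=\operatorname{diag}(\eta_\pi)$, and let $r\in\R^{\cX}$ be the vector of expected rewards.

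\section{SARSA with linear function approximation}\label{sec:SARSA}
The value of $x\in\cX$ is approximated by $\phi(x)^\top\theta$, where $\theta\in\R^d$. The matrix with rows $\phi(x)^\top$ is denoted by $\Phi$, and $\norm\cdot$ is the Euclidean norm. We exclude the trivial case $\Phi=0$. By rescaling the weights and step sizes we may, and do, assume that $\norm{\phi(x)}\le1$ for all $x$.

We join the episodes into a single sequence $X_t=(S_t,A_t)$, $t\ge0$. Given the past, a state $S'_{t+1}$ is drawn from $p(\cdot\mid X_t)$. If it is non-terminal, then $S_{t+1}=S'_{t+1}$ and $\Gamma_{t+1}=\gamma$. Otherwise $\Gamma_{t+1}=0$, and a new episode begins at $S_{t+1}\sim\lambda$. We put $\Gamma_0=0$. Starting from a deterministic $\theta_0$, the weights follow
\begin{equation}\label{eq:update}
\begin{aligned}
\theta_{t+1}&=\theta_t+\alpha_t\,\phi(X_t)\,\delta_{t+1}(\tilde\theta_t),\\
\delta_{t+1}(\theta)&=r(X_t,S'_{t+1})+\Gamma_{t+1}\phi(X_{t+1})^\top\theta-\phi(X_t)^\top\theta .
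\end{aligned}
\end{equation}
We consider three versions.
\begin{enumerate}[(A)]
\item \emph{Online}: $\tilde\theta_t=\theta_t$, and $(\alpha_t)$ is deterministic and non-increasing.
\item \emph{Online, with one step size per episode}: $\tilde\theta_t=\theta_t$, and $\alpha_t=a_n$ throughout the $n$th episode, where $(a_n)_{n\ge1}$ is deterministic.
\item \emph{End of episode}: $\alpha_t$ is as in (B), and $\tilde\theta_t$ is the weight vector at the start of the episode containing step $t$.
\end{enumerate}
Version (C) with $\gamma=1$, observed at the starts of episodes, is the algorithm of \cite{palmborg}.

By a \emph{behaviour} we mean any rule that specifies the law of each action given everything observed before it. When we say that actions follow a parametrised policy $\pi_\theta$, we mean the rule in Algorithm \ref{alg}. We write $\cF_t=\sigma(X_0,S_1',X_1,\dots,S_t',X_t)$. This $\sigma$-field is finite, and $\theta_t$, $\tilde\theta_t$ and $\alpha_t$ are measurable with respect to it.

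\begin{algorithm}
\small
\caption{SARSA with a parametrised policy}\label{alg}
\begin{algorithmic}
\State Draw $S_0\sim\lambda$ and $A_0\sim\pi_{\theta_0}(\cdot\mid S_0)$
\For{$t=0,1,2,\dots$}
 \State Draw $S'_{t+1}\sim p(\cdot\mid X_t)$
 \If{$S'_{t+1}\in\cS$}
  \State Set $S_{t+1}=S'_{t+1}$ and $\Gamma_{t+1}=\gamma$, and draw $A_{t+1}\sim\pi_{\tilde\theta_t}(\cdot\mid S_{t+1})$
  \State Compute $\theta_{t+1}$ from \eqref{eq:update}
 \Else
  \State Set $\Gamma_{t+1}=0$ and compute $\theta_{t+1}$ from \eqref{eq:update}
  \State Draw $S_{t+1}\sim\lambda$ and $A_{t+1}\sim\pi_{\theta_{t+1}}(\cdot\mid S_{t+1})$
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence of the algorithm}\label{sec:conv}

\subsection{Preliminaries}
The first two assumptions are in force throughout.

\begin{assumption}\label{as:horizon}
All stationary policies are proper, or $\gamma<1$. In versions (B) and (C) the first alternative holds.
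\end{assumption}

\begin{assumption}\label{as:step}
The deterministic step sizes, $(\alpha_t)$ in (A) and $(a_n)$ in (B) and (C), are positive, have an infinite sum and are square summable.
\end{assumption}

By Assumption \ref{as:horizon} there are $H<\infty$ and $\tau:\cS\to[1,H]$ such that
\begin{equation}\label{eq:tau}
1+\gamma\sum_{s'\in\cS}p(s'\mid s,a)\tau(s')\le\tau(s),\qquad(s,a)\in\cX .
\end{equation}
If $\gamma<1$, one can take $\tau\equiv H=1/(1-\gamma)$. If all policies are proper, one can take $\tau(s)$ to be the largest expected time to termination from $s$ \cite[Section 2.2]{bt}.

For $J\subseteq\cX$ let $W_J=\operatorname{span}\{\phi(x):x\in J\}$, with $W_\emptyset=\{0\}$. Let $\Pi_K$ denote orthogonal projection onto a subspace $K$. Define
\[
\nu=\min\{\operatorname{dist}(\phi(x),W_J):x\in\cX,\ J\subseteq\cX,\ \phi(x)\notin W_J\}\in(0,1]
\]
and
\begin{equation}\label{eq:constants}
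B=\Big(\frac{64H^2}{\nu}\Big)^{d},\qquad L_0=\frac1{6|\cS|B^2r_{\max}} .
\end{equation}
These constants do not involve the policy, $\lambda$, $\theta_0$ or the step sizes.

The last assumption is needed for convergence only.

\begin{assumption}\label{as:policy}
Actions follow a parametrised policy such that, for some $L\ge0$,
\[
\pi_\theta(a\mid s)\le e^{L\norm{\theta-\theta'}}\pi_{\theta'}(a\mid s)\qquad\text{for all }\theta,\theta',s,a .
\]
\end{assumption}

\begin{rem}\label{rem:examples}
An $\varepsilon$-soft policy with $\norm{\pi_\theta-\pi_{\theta'}}\le C\norm{\theta-\theta'}$ satisfies Assumption \ref{as:policy} with $L=C/\varepsilon$, because the ratio of the two probabilities is at most $1+C\norm{\theta-\theta'}/\varepsilon$. The softmax policy $\pi_\theta(a\mid s)\propto\exp(\beta\phi(s,a)^\top\theta)$, $\beta\ge0$, satisfies it with $L=2\beta$, although in general it is not $\varepsilon$-soft for any $\varepsilon>0$. So does any mixture of this policy with a fixed policy.
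\end{rem}

\subsection{Stability and convergence theorems}
Let
\[
J_\infty=\Big\{x\in\cX:\sum_t\alpha_t\one_{\{X_t=x\}}=\infty\Big\}
\]
be the random set of pairs that receive an infinite total step size.

\begin{thm}\label{thm:stab}
Under Assumptions \ref{as:horizon} and \ref{as:step}, for each of the versions (A)--(C) and every behaviour, the following statements hold with probability one.
\begin{enumerate}[(i)]
\item $\sup_t\norm{\theta_t}<\infty$.
\item With $W=W_{J_\infty}$, the sequence $\theta_t-\Pi_W\theta_t$ converges, and
\[
\limsup_{t\to\infty}\norm{\Pi_W\theta_t}\le Br_{\max}.
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:conv}
Under Assumptions \ref{as:horizon}--\ref{as:policy} with $L\le L_0$, the sequence $(\theta_t)$ converges with probability one in each of the versions (A)--(C). In particular, this holds for every $\varepsilon$-soft policy with Lipschitz constant $C\le\varepsilon L_0$, and for softmax policies with $\beta\le L_0/2$.

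If all policies are proper, the limit is deterministic. It is the unique solution in $\theta_0+W_J$ of
\begin{equation}\label{eq:pbe}
\Phi^\top D_{\pi_\theta}(r+\gamma P_{\pi_\theta}\Phi\theta-\Phi\theta)=0,
\end{equation}
where $J$ is the set of pairs reachable under $\pi_{\theta_0}$.
\end{thm}

\begin{thm}\label{thm:sharp}
Let $\gamma=1$ and $d=3$, and use version (B) or (C) with $a_n=1/n$.
\begin{enumerate}[(i)]
\item There are an MDP with episodes of length one and a matrix $\Phi$ of full column rank with the following property. For every $\varepsilon\in(0,1/13]$ there is an $\varepsilon$-soft policy with Lipschitz constant at most $3\sqrt2\,\varepsilon$ for which $\Prob((\theta_t)\text{ converges})=0$ for every $\theta_0$.
\item There are an MDP with episodes of length two, features and a softmax policy for which $\Prob((\theta_t)\text{ converges})=0$ for every $\theta_0$.
\end{enumerate}
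\end{thm}

For the MDP in Theorem \ref{thm:sharp}(i), the largest valid threshold $C_0$ therefore lies between $L_0\varepsilon$ and $3\sqrt2\,\varepsilon$.

\begin{rem}
Eigenvalue conditions can give a much smaller order in $\varepsilon$. Take $k$ states in a row with tabular features, and start in the first. One action terminates. The other moves to the next state, if there is one, with probability $1/2$, and otherwise terminates. If $\pi$ gives the second action probability at most $2\varepsilon$, then $\Phi^\top D_\pi(I-P_\pi)\Phi$ has a diagonal entry of size at most $\varepsilon^{k-1}$. The negative definiteness condition in the proof in \cite{palmborg} then requires $C=O(\varepsilon^{k-1})$ as $\varepsilon\to0$, whereas Theorem \ref{thm:conv} allows $C=L_0\varepsilon$.
\end{rem}

\noindent\textbf{Proof overview:}
The usual Lyapunov function $\norm\theta^2$ can increase on average at pairs whose estimated values are small compared with the rewards, and an arbitrary behaviour may visit almost no others. We construct a function $V$ whose gradient is a combination of projections of $\theta$. Each projection sets some of the estimated values exactly to zero, and leaves all others much larger than both the rewards and the projection error (Lemma \ref{lem:V}). This gives an inequality for every single transition (Lemma \ref{lem:step}). The inequality telescopes along the trajectory, whatever the behaviour, and Theorem \ref{thm:stab} follows.

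For Theorem \ref{thm:conv} we centre $V$ at a fixed point $\theta^*$. The change of policy between $\theta^*$ and $\theta$ then acts like a reward of size proportional to $L\norm{\theta-\theta^*}$, which the same inequality absorbs (Lemma \ref{lem:mean}).

Several ingredients have precedents. The construction of $V$ adapts the functions built from families of subspaces by Graf \cite{graf} and Yafaev \cite{yafaev} in many-body scattering theory. When all episodes have length one and the step sizes are small, \eqref{eq:update} is a sequence of relaxed projections onto finitely many hyperplanes, and Theorem \ref{thm:stab}(i) reduces to a theorem of Meshulam \cite{meshulam}. Correcting a Lyapunov function by a small state-dependent term, and averaging by the Poisson equation, are standard in stochastic approximation \cite{bmp,ky}. The use of Brouwer's theorem follows \cite{dfvr}, and Lemma \ref{lem:ratio} is a relative perturbation bound of the kind proved by O'Cinneide \cite{ocinneide}.

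\subsection{Theorems from the literature}

\begin{thm}[Robbins \& Siegmund \cite{rs}]\label{thm:rs}
Let $Z_t,b_t,b_t',y_t$ be non-negative adapted sequences with
\[
\E[Z_{t+1}\mid\cF_t]\le(1+b_t)Z_t+b_t'-y_t .
\]
Almost surely on the event $\{\sum_t(b_t+b_t')<\infty\}$, the sequence $Z_t$ has a finite limit and $\sum_ty_t<\infty$.
\end{thm}

\begin{thm}[special case of Theorem 1 in Pemantle \cite{pemantle}]\label{thm:pem}
Let $h:\R^d\to\R^d$ be smooth with $h(0)=0$, and let its Jacobian at $0$ have an eigenvalue with positive real part. Let $v_{n+1}=v_n+n^{-1}(h(v_n)+\xi_{n+1})$, where $(\xi_n)$ is a martingale difference sequence. Suppose there are $c_1,c_2>0$ such that, whenever $v_n$ lies in a fixed neighbourhood of $0$, we have $\norm{\xi_{n+1}}\le c_1$ and the conditional mean of $(u^\top\xi_{n+1})^+$ is at least $c_2$ for every unit vector $u$. Then $\Prob(v_n\to0)=0$.
\end{thm}

We also use two martingale facts \cite{neveu} and the Markov chain tree theorem \cite{at}.
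\begin{enumerate}
\item[(F1)] For uniformly bounded, non-negative, adapted $\xi_t$, almost surely $\sum_t\xi_{t+1}<\infty$ if and only if $\sum_t\E[\xi_{t+1}\mid\cF_t]<\infty$.
\item[(F2)] A square integrable martingale converges almost surely on the event that the conditional variances of its increments are summable.
\item[(F3)] In a finite irreducible Markov chain, the stationary probability of $s$ is proportional to the sum, over spanning trees directed towards $s$, of the product of the transition probabilities on the edges.
\end{enumerate}

\subsection{Preliminary results}
Below, $c$ denotes a finite deterministic constant that does not depend on $t$ and may change from line to line. Let
\[
\ell_t=\frac{\norm{\tilde\theta_t-\theta_t}}{1+\norm{\theta_t}},\qquad
e_t=\alpha_t^2(1+\ell_t)^2+\alpha_t\ell_t+\omega_t,
\]
where $\omega_t=\alpha_t-\alpha_{t+1}$ in (A) and $\omega_t=0$ in (B) and (C). These variables are $\cF_t$-measurable. The definitions give
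\begin{equation}\label{eq:increments}
\begin{gathered}
\norm{\theta_{t+1}-\theta_t}\le c\,\alpha_t(1+\ell_t)(1+\norm{\theta_t}),\\
\alpha_t-\alpha_{t+1}=\omega_t\ge0\quad\text{whenever }\Gamma_{t+1}>0 .
\end{gathered}
\end{equation}
The first two lemmas are proved in Appendix \ref{app}.

\begin{lem}\label{lem:errors}
For every behaviour, $\sum_t\alpha_t=\infty$ and $\sum_te_t<\infty$ almost surely. In (B) and (C), the episode lengths $T_n$ satisfy $\sup_n\E[T_n^2]<\infty$.
\end{lem}

\begin{lem}\label{lem:w}
Let $\kappa=1/(8H^2)$ and $w(s)=1+\tau(s)/(2H^2)$. For all $(s,a)\in\cX$,
\[
\gamma\sum_{s'\in\cS}p(s'\mid s,a)w(s')-2+\kappa\le-\frac1{w(s)}-\kappa .
\]
\end{lem}

For a pair $x=(s,a)$ we also write $w(x)=w(s)$.

\subsubsection{The Lyapunov function}\label{sec:V}
Fix $J\subseteq\cX$ with $W=W_J\ne\{0\}$. Let $\cK$ be the finite family of non-zero subspaces of the form $W\cap W_I^\perp$ with $I\subseteq J$. It contains $W$. For $K\in\cK$ let $k(K)=\dim W-\dim K\le d-1$. Put
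\[
\sigma_k=\Big(\frac{\nu}{64H^2}\Big)^{2(d-k)}\quad(0\le k\le d),\qquad
\psi_K(y)=\max\Big\{0,\frac{y-1+2\sigma_{k(K)}}{\sigma_{k(K)}}\Big\}^3 .
\]
Thus $B^{-2}=\sigma_0<\dots<\sigma_d=1$ and $\sigma_{d-1}<1/4$.

For $\Pi_W\theta\ne0$, define $V(\theta)$ to be the solution $v>0$ of
\begin{equation}\label{eq:defV}
\sum_{K\in\cK}\psi_K\big(\norm{\Pi_K\theta}^2/v\big)=1 .
\end{equation}
The left side tends to infinity as $v\downarrow0$, vanishes for large $v$, and has a negative derivative in $v$ wherever it is positive. Hence there is exactly one solution. Writing $y_K=\norm{\Pi_K\theta}^2/V(\theta)$, set
\[
\zeta_K(\theta)=\frac{\psi_K'(y_K)}{\sum_{K'\in\cK}y_{K'}\psi'_{K'}(y_{K'})},\qquad
Q(\theta,x)=\sum_{K\in\cK}\zeta_K(\theta)\big(\phi(x)^\top\Pi_K\theta\big)^2\quad(x\in\cX).
\]
For $\Pi_W\theta=0$, set $V$, $\zeta_K$ and $Q$ equal to zero. We call $K$ \emph{active} at $\theta$ if $\zeta_K(\theta)>0$. By \eqref{eq:defV}, some $K$ is active whenever $\Pi_W\theta\ne0$.

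\begin{lem}\label{lem:V}
\begin{enumerate}[(i)]
\item We have $\norm{\Pi_W\theta}^2\le V(\theta)\le2\norm{\Pi_W\theta}^2$ and $0\le Q(\theta,x)\le V(\theta)$. The gradient
\[
\nabla V(\theta)=2\sum_{K\in\cK}\zeta_K(\theta)\Pi_K\theta
\]
is globally Lipschitz, and $|Q(\theta,x)-Q(\theta',x)|\le c(\norm\theta+\norm{\theta'})\norm{\theta-\theta'}$.
\item Let $K$ be active at $\theta$, let $b=(\sigma_{k(K)}V(\theta))^{1/2}$, and let $x\in J$. Then
\[
|\phi(x)^\top(\theta-\Pi_K\theta)|\le\sqrt2\,b,
\]
and either $\Pi_K\phi(x)=0$ or $|\phi(x)^\top\Pi_K\theta|\ge63H^2b$.
\end{enumerate}
\end{lem}

\begin{proof}
Each term in \eqref{eq:defV} is at most one, and it is positive exactly when $K$ is active. Therefore
\begin{align}
\norm{\Pi_K\theta}^2&\le(1-\sigma_{k(K)})V(\theta)&&\text{for all }K\in\cK,\label{eq:upper}\\
\norm{\Pi_K\theta}^2&>(1-2\sigma_{k(K)})V(\theta)&&\text{if and only if $K$ is active}.\label{eq:lower}
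\end{align}

(i) The bounds on $V$ follow from \eqref{eq:upper} with $K=W$ and from \eqref{eq:lower} with an active $K$. The bound on $Q$ follows from $\sum_K\zeta_Ky_K=1$ and $\norm{\phi(x)}\le1$.

The functions $V$, $\zeta_K$ and $Q$ depend only on $\Pi_W\theta$. Each $\psi_K$ is $C^2$, so the implicit function theorem shows that $V$ is $C^2$ on $W\setminus\{0\}$ and gives the formula for $\nabla V$. Consequently $Q(\cdot,x)$ is $C^1$ on $W\setminus\{0\}$. Both $V$ and $Q(\cdot,x)$ are homogeneous of degree two. Thus on $W\setminus\{0\}$ the Hessian of $V$ is bounded, and both gradients are bounded by $c\norm\theta$. The gradients extend continuously by zero at the origin. Integration along segments gives the two Lipschitz estimates.

(ii) Write $k=k(K)$. By \eqref{eq:lower} and (i),
\[
\norm{\Pi_W\theta-\Pi_K\theta}^2=\norm{\Pi_W\theta}^2-\norm{\Pi_K\theta}^2\le2\sigma_kV(\theta).
\]
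Since $\phi(x)\in W$, this proves the first claim.

Suppose now that $\Pi_K\phi(x)\ne0$. If $K=W\cap W_I^\perp$ with $I\subseteq J$, then $W=K\oplus W_I$, so $\norm{\Pi_K\phi(x)}=\operatorname{dist}(\phi(x),W_I)\ge\nu$. The subspace $K'=K\cap\phi(x)^\perp$ is the orthogonal complement of $\Pi_K\phi(x)$ in $K$. Either $K'\in\cK$ with $k(K')=k+1$, or $K'=\{0\}$. In both cases $\norm{\Pi_{K'}\theta}^2\le(1-\sigma_{k+1})V(\theta)$. Hence
\begin{align*}
(\phi(x)^\top\Pi_K\theta)^2&=\norm{\Pi_K\phi(x)}^2\big(\norm{\Pi_K\theta}^2-\norm{\Pi_{K'}\theta}^2\big)\\
&\ge\nu^2(\sigma_{k+1}-2\sigma_k)V(\theta)=(64^2H^4-2\nu^2)b^2\ge(63H^2b)^2 .\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem:step}
Let $x\in J$, $\Gamma\in[0,1]$ and $x'\in\cX$, with $x'\in J$ if $\Gamma>0$. If $|\rho|\le\sqrt{V(\theta)}/B$, then
\begin{multline}\label{eq:step}
\nabla V(\theta)^\top\phi(x)\big(\rho+\Gamma\phi(x')^\top\theta-\phi(x)^\top\theta\big)\\
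\le\big(\Gamma w(x')-2+\kappa\big)Q(\theta,x)+\frac{\Gamma}{w(x')}Q(\theta,x').
\end{multline}
\end{lem}

\begin{proof}
Fix an active $K$, let $b$ be as in Lemma \ref{lem:V}(ii), and put $f=\phi(x)^\top\Pi_K\theta$ and $f'=\phi(x')^\top\Pi_K\theta$. Since $|\rho|\le(\sigma_0V(\theta))^{1/2}\le b$, that lemma gives
\[
\rho+\Gamma\phi(x')^\top\theta-\phi(x)^\top\theta=\Gamma f'-f+\Delta,\qquad|\Delta|\le(1+2\sqrt2)b .
\]
Either $f=0$ or $b\le|f|/(63H^2)$. As $2(1+2\sqrt2)/63<1/8$, in both cases $2f\Delta\le\kappa f^2$. Using $2ff'\le w(x')f^2+f'^2/w(x')$, we get
\[
2f(\Gamma f'-f+\Delta)\le\big(\Gamma w(x')-2+\kappa\big)f^2+\frac{\Gamma}{w(x')}f'^2 .
\]
Multiply by $\zeta_K(\theta)$ and sum over the active $K$.
\end{proof}

\subsubsection{The mean update}\label{sec:mean}
In this subsection Assumption \ref{as:policy} holds. If the policy is frozen at $\pi_\theta$, then $(X_t)$ is a Markov chain with transition matrix
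\[
\bar P_\theta(x,(s,a))=\bar p(s\mid x)\pi_\theta(a\mid s),\qquad
\bar p(s\mid x)=p(s\mid x)+p(\cS^+\setminus\cS\mid x)\lambda(s).
\]
The set of positive entries of $\bar P_\theta$ does not depend on $\theta$, so neither do its closed communicating classes. Fix such a class $J$, and let $\mu_\theta$ be the stationary distribution on it.

Let $m_\theta$ be the law of a transition $y=(x,s',x')=(X_0,S_1',X_1)$ of the frozen chain when $X_0\sim\mu_\theta$. Sums over $y$ run over the common support of the laws $m_\theta$. The transition determines the reward $r(y)$ and the factor $\Gamma(y)$. Define
\begin{align*}
\delta(\theta,y)&=r(y)+\Gamma(y)\phi(x')^\top\theta-\phi(x)^\top\theta,&
h(\theta)&=\sum_ym_\theta(y)\phi(x)\delta(\theta,y),\\
A_\theta&=\sum_ym_\theta(y)\phi(x)\big(\Gamma(y)\phi(x')-\phi(x)\big)^\top,&
b_\theta[\rho]&=\sum_ym_\theta(y)\phi(x)\rho(y),
\end{align*}
so that $h(\theta)=A_\theta\theta+b_\theta[r]$.

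\begin{lem}\label{lem:ratio}
For all $\theta,\theta'$ and $y$, we have $m_{\theta'}(y)\le e^{2|\cS|L\norm{\theta-\theta'}}m_\theta(y)$.
\end{lem}

\begin{proof}
Put $q=e^{L\norm{\theta-\theta'}}$. We have $\mu_\theta(s,a)=\bar\mu_\theta(s)\pi_\theta(a\mid s)$, where $\bar\mu_\theta$ is stationary for the irreducible kernel $\sum_a\pi_\theta(a\mid s)\bar p(\cdot\mid s,a)$ on the states occurring in $J$. Replacing $\theta$ by $\theta'$ multiplies each entry of this kernel by a factor in $[q^{-1},q]$. A spanning tree has at most $|\cS|-1$ edges, so (F3) gives $\bar\mu_{\theta'}\le q^{2(|\cS|-1)}\bar\mu_\theta$. Finally, $m_\theta(y)$ is the product of $\bar\mu_\theta(s)$, two action probabilities and a factor that does not depend on $\theta$.
\end{proof}

\begin{lem}\label{lem:mean}
Let $L\le L_0$ and $W=W_J\neq\{0\}$, let $V$ be the function associated with $J$, and let $\Theta$ be a translate of $W$. There is $\theta^*\in\Theta$ with $h(\theta^*)=0$ and
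\begin{equation}\label{eq:meandrift}
\nabla V(\theta-\theta^*)^\top h(\theta)<0\qquad\text{for all }\theta\in\Theta\setminus\{\theta^*\}.
\end{equation}
\end{lem}

\begin{proof}
Let $z\in W\setminus\{0\}$, and let $\rho$ be a function with $\max_y|\rho(y)|\le\norm z/B$. Since $\norm z\le\sqrt{V(z)}$, we may apply \eqref{eq:step} at $z$ and average over $m_\theta$. By Lemma \ref{lem:w}, the first term on the right contributes at most $-\sum_x\mu_\theta(x)(1/w(x)+\kappa)Q(z,x)$. By stationarity and $\Gamma\le1$, the second contributes at most $\sum_x\mu_\theta(x)Q(z,x)/w(x)$. Hence, for every $\theta$,
\begin{equation}\label{eq:avg}
\nabla V(z)^\top\big(A_\theta z+b_\theta[\rho]\big)\le-\kappa\sum_{x\in J}\mu_\theta(x)Q(z,x)<0 .
\end{equation}
The last inequality is strict because, for an active $K$, the vector $\Pi_Kz\in W$ is non-zero and so is not orthogonal to every $\phi(x)$, $x\in J$.

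Taking $\rho=0$ shows that $A_\theta:W\to W$ is injective. Thus $A_\theta z+b_\theta[r]=0$ has a unique solution $z_\theta\in W$, which is continuous in $\theta$ by Lemma \ref{lem:ratio}. Taking $\rho=r$ shows that $\norm{z_\theta}\le Br_{\max}$. Write $\Theta=\theta^\perp+W$ with $\theta^\perp\perp W$. By Brouwer's theorem, the map $z\mapsto z_{\theta^\perp+z}$ has a fixed point $z^*$ in the closed ball of radius $Br_{\max}$ in $W$. Since $A_\theta\theta^\perp=0$, the vector $\theta^*=\theta^\perp+z^*$ satisfies
\[
h(\theta^*)=0,\qquad|\delta(\theta^*,y)|\le r_{\max}+2Br_{\max}\le3Br_{\max}.
\]

Now let $\theta\in\Theta\setminus\{\theta^*\}$. Put $z=\theta-\theta^*$, $u=2|\cS|L\norm z$ and
\[
\rho(y)=\Big(1-\frac{m_{\theta^*}(y)}{m_\theta(y)\cosh u}\Big)\delta(\theta^*,y).
\]
Then
\[
h(\theta)=h(\theta)-\frac{h(\theta^*)}{\cosh u}=A_\theta z+b_\theta[\rho].
\]
By Lemma \ref{lem:ratio}, $m_{\theta^*}(y)/m_\theta(y)\in[e^{-u},e^u]$. The bracket in the definition of $\rho$ therefore has absolute value at most $\tanh u\le u$, and
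\[
|\rho(y)|\le6|\cS|Br_{\max}L\norm z\le\norm z/B .
\]
So \eqref{eq:avg} applies and gives \eqref{eq:meandrift}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}

\subsubsection{Drift inequality}
Fix any $J\subseteq\cX$ with $W=W_J\ne\{0\}$, and take $V$ and $Q$ from Section \ref{sec:V}. Put $M=Br_{\max}$. Choose a $C^2$ function $\chi$ with $\chi=0$ on $[0,M^2]$, $0<\chi'\le1$ on $(M^2,\infty)$ and $\chi'=1$ on $[M^2+1,\infty)$. Let
\[
U(\theta)=\chi(V(\theta)),\qquad\tilde Q(\theta,x)=\chi'(V(\theta))Q(\theta,x).
\]
Since $\chi''$ has compact support, $\nabla U$ and $\tilde Q$ satisfy the same Lipschitz estimates as $\nabla V$ and $Q$, with other constants. Also,
\begin{equation}\label{eq:compare}
\tilde Q\le V\le(M^2+1)(1+U).
\end{equation}
Inequality \eqref{eq:step} holds with $U,\tilde Q$ in place of $V,Q$ for all $\theta$ and all $|\rho|\le r_{\max}$. Indeed, both sides vanish if $V(\theta)\le M^2$, and otherwise $r_{\max}\le\sqrt{V(\theta)}/B$.

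Let $I_{t+1}$ be the indicator of the event $\{X_t\notin J\}\cup\{\Gamma_{t+1}>0,\,X_{t+1}\notin J\}$. On this event we bound both sides of \eqref{eq:step} in absolute value by $c(1+\norm{\theta_t}^2)$. Taylor's formula and \eqref{eq:increments} then give
\begin{equation}\label{eq:taylor}
\begin{aligned}
U(\theta_{t+1})&\le U(\theta_t)+\alpha_t\nabla U(\theta_t)^\top\phi(X_t)\delta_{t+1}(\theta_t)+ce_t(1+\norm{\theta_t}^2)\\
&\le U(\theta_t)+\alpha_t\big(\Gamma_{t+1}w(X_{t+1})-2+\kappa\big)\tilde Q(\theta_t,X_t)\\
&\quad+\frac{\alpha_t\Gamma_{t+1}}{w(X_{t+1})}\tilde Q(\theta_t,X_{t+1})+c(e_t+\alpha_tI_{t+1})(1+\norm{\theta_t}^2).
\end{aligned}
\end{equation}

To cancel the first term on the last line, put $a_*=1/(2M^2+2)$, $\bar\alpha_t=\min\{\alpha_t,a_*\}$ and
\[
G_t=\frac{\bar\alpha_t\Gamma_t}{w(X_t)}\tilde Q(\theta_t,X_t),\qquad Z_t=1+U(\theta_t)-G_t .
\]
By \eqref{eq:compare}, $Z_t\ge(1+U(\theta_t))/2$. We claim that
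\begin{equation}\label{eq:corr}
\Big|G_{t+1}-\frac{\alpha_t\Gamma_{t+1}}{w(X_{t+1})}\tilde Q(\theta_t,X_{t+1})\Big|\le ce_t(1+\norm{\theta_t}^2).
\end{equation}
Both terms vanish if $\Gamma_{t+1}=0$. Otherwise \eqref{eq:increments} gives $0\le\alpha_t-\bar\alpha_{t+1}\le\omega_t+\alpha_t^2/a_*$, and
\begin{align*}
\bar\alpha_{t+1}|\tilde Q(\theta_{t+1},X_{t+1})-\tilde Q(\theta_t,X_{t+1})|
&\le c\,\alpha_t\norm{\theta_t}\norm{\theta_{t+1}-\theta_t}+c\,a_*\norm{\theta_{t+1}-\theta_t}^2\\
&\le ce_t(1+\norm{\theta_t}^2).
\end{align*}
Together with $\tilde Q(\theta_t,\cdot)\le2\norm{\theta_t}^2$, this proves \eqref{eq:corr}.

Now subtract $G_{t+1}$ in \eqref{eq:taylor} and take conditional expectations. The product $\Gamma_{t+1}w(X_{t+1})$ does not involve the action $A_{t+1}$, so Lemma \ref{lem:w} applies whatever the behaviour. Using also $\alpha_t\tilde Q(\theta_t,X_t)/w(X_t)\ge G_t$, we obtain
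\begin{equation}\label{eq:drift}
\E[Z_{t+1}\mid\cF_t]\le Z_t-\kappa\alpha_t\tilde Q(\theta_t,X_t)+c\big(e_t+\alpha_t\E[I_{t+1}\mid\cF_t]\big)(1+\norm{\theta_t}^2).
\end{equation}

\subsubsection{Boundedness}
Take $J=\cX$. Then $I_{t+1}=0$, and $\theta_t-\Pi_W\theta_t$ is constant in $t$. Lemma \ref{lem:V}(i) and \eqref{eq:compare} give $1+\norm{\theta_t}^2\le cZ_t$, so
\[
\E[Z_{t+1}\mid\cF_t]\le(1+ce_t)Z_t .
\]
By Lemma \ref{lem:errors} and Theorem \ref{thm:rs}, $Z_t$ converges almost surely. This proves (i).

From now on, constants in $O(\cdot)$ may depend on $\sup_t\norm{\theta_t}$. Since $\tilde\theta_t$ is one of the iterates, $\theta_{t+1}-\theta_t$ is an $O(\alpha_t)$ multiple of $\phi(X_t)$.

\subsubsection{The limiting region}
There are finitely many sets $J$, so we may fix one and work on the event $\{J_\infty=J\}$. The vector $\theta_t-\Pi_W\theta_t$ moves only when $X_t\notin J$. The step sizes at these times are summable, so it converges. If $W=\{0\}$, nothing more is needed.

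Otherwise, \eqref{eq:increments} gives
\[
\sum_t\alpha_tI_{t+1}\le2\sum_t\alpha_t\one_{\{X_t\notin J\}}+\sum_t\omega_t<\infty .
\]
By (F1), Lemma \ref{lem:errors} and part (i), the last term in \eqref{eq:drift} is summable. Theorem \ref{thm:rs} shows that $Z_t$ converges and that
\begin{equation}\label{eq:sumQ}
\sum_t\alpha_t\tilde Q(\theta_t,X_t)<\infty .
\end{equation}
As $G_t\to0$, the sequence $U(\theta_t)$ converges. If its limit is zero, then $\limsup_t V(\theta_t)\le M^2$, which gives (ii). Suppose that the limit is positive. Then $V(\theta_t)\to v$ for some $v>M^2$, and we derive a contradiction.

Choose a limit point $\bar\theta$ of $(\theta_t)$ and a subspace $K$ that is active at $\bar\theta$. Put $l=(1-2\sigma_{k(K)})v$. By \eqref{eq:lower}, $\norm{\Pi_K\bar\theta}^2=l+3\eta$ for some $\eta>0$. Call $t$ \emph{high} if $\norm{\Pi_K\theta_t}^2\ge l+\eta$.

At all sufficiently late high times $K$ is active, and $\chi'(V(\theta_t))\zeta_K(\theta_t)$ is bounded away from zero. Here we use that the denominator of $\zeta_K$ is at most $3|\cK|/\sigma_0$. If in addition $X_t\in J$ and $\Pi_K\phi(X_t)\ne0$, then Lemma \ref{lem:V}(ii) bounds $\tilde Q(\theta_t,X_t)$ away from zero. The times with $X_t\notin J$ have summable step sizes, so \eqref{eq:sumQ} yields
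\begin{equation}\label{eq:high}
\sum_{t\text{ high}}\alpha_t\one_{\{\Pi_K\phi(X_t)\ne0\}}<\infty .
\end{equation}

The increment of $\norm{\Pi_K\theta_t}^2$ at step $t$ is $O(\alpha_t\one_{\{\Pi_K\phi(X_t)\ne0\}})$. Hence the increments at high times are absolutely summable. Choose $t_1$ with $\norm{\Pi_K\theta_{t_1}}^2\ge l+2\eta$, so late that the absolute increments at high times $t\ge t_1$ sum to less than $\eta$. By induction, every $t\ge t_1$ is high. Then \eqref{eq:high} shows that $\Pi_K\phi(x)=0$ for every $x\in J_\infty=J$. This is impossible, since $K$ is a non-zero subspace of $W_J$.\qed

\subsection{Proof of Theorem \ref{thm:conv}}

\subsubsection{Reduction to a closed class}
By Theorem \ref{thm:stab} the weights are bounded. By Assumption \ref{as:policy}, every transition allowed by $\bar P_{\theta_0}$ from the current pair therefore has a conditional probability that is bounded below along almost every path. By (F1), the set of pairs visited infinitely often is closed under these transitions, so it contains a closed class. Thus $(X_t)$ almost surely enters a closed class and stays there.

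It is enough to fix a time $t_0$ and a closed class $J$, and to prove convergence conditionally on an atom of $\cF_{t_0}$ on which $X_{t_0}\in J$. On this atom $\theta_{t_0}$ is constant, and $\theta_t\in\Theta=\theta_{t_0}+W_J$ for all $t\ge t_0$. If $W_J=\{0\}$, the weights are constant from then on. Otherwise take $V$ and $\theta^*$ from Lemma \ref{lem:mean}, and put $z_t=\theta_t-\theta^*$.

\subsubsection{Averaging}
For $x\in J$ let
\[
F(\theta,x)=\nabla V(\theta-\theta^*)^\top\phi(x)\,\E_{m_\theta}[\delta(\theta,y)\mid x].
\]
Its mean under $\mu_\theta$ is $\bar F(\theta)=\nabla V(\theta-\theta^*)^\top h(\theta)$. Restrict $\bar P_\theta$ to $J$, where it is irreducible, and define
\[
g(\theta,\cdot)=(I-\bar P_\theta+\one\mu_\theta^\top)^{-1}\big(F(\theta,\cdot)-\bar F(\theta)\one\big).
\]
This function solves the Poisson equation $g-\bar P_\theta g=F-\bar F$. It is locally Lipschitz in $\theta$, since $\nabla V$, $\pi_\theta$ and $\mu_\theta$ are. In versions (B) and (C), the class $J$ contains every possible first pair of an episode. There we subtract a function of $\theta$ alone from $g$ so that
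\begin{equation}\label{eq:normal}
\sum_{(s,a)\in J}\lambda(s)\pi_\theta(a\mid s)g(\theta,(s,a))=0 .
\end{equation}
This preserves both the Poisson equation and the local Lipschitz property.

For $t\ge t_0$ put $g_t=g(\theta_t,X_t)$ and
\[
N_{t+1}=\nabla V(z_t)^\top\phi(X_t)\delta_{t+1}(\theta_t)+g(\theta_t,X_{t+1}).
\]
For every value of $S'_{t+1}$, the action $A_{t+1}$ is drawn using a parameter within $O(\ell_t+\alpha_t)$ of $\theta_t$. The Poisson equation therefore gives
\[
\E[N_{t+1}\mid\cF_t]=\bar F(\theta_t)+g_t+O(\ell_t+\alpha_t).
\]
Moreover, $g(\theta_t,X_{t+1})=g_{t+1}+O(\alpha_t)$. Since $\nabla V$ is Lipschitz,
\begin{align*}
V(z_{t+1})-V(z_t)&=\alpha_t\nabla V(z_t)^\top\phi(X_t)\delta_{t+1}(\theta_t)+O(e_t)\\
&=\alpha_t\bar F(\theta_t)+\alpha_t\big(N_{t+1}-\E[N_{t+1}\mid\cF_t]\big)\\
&\quad+(\alpha_tg_t-\alpha_{t+1}g_{t+1})+(\alpha_{t+1}-\alpha_t)g_{t+1}+O(e_t).
\end{align*}

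Each of the last four terms has an almost surely convergent sum over $t$. The first of them is a martingale difference with conditional variance $O(\alpha_t^2)$, so (F2) applies. The second telescopes, and $\alpha_tg_t\to0$. The last is covered by Lemma \ref{lem:errors}.

It remains to consider $(\alpha_{t+1}-\alpha_t)g_{t+1}$. In version (A) this is absolutely summable. In (B) and (C) it vanishes unless $S'_{t+1}$ is terminal. Given $\cF_t$ and a terminal $S'_{t+1}$, the values $\alpha_{t+1}$ and $\theta_{t+1}$ are known, and $g_{t+1}$ has mean zero by \eqref{eq:normal}. The term is therefore a martingale difference, with conditional variance $O(a_n^2+a_{n+1}^2)$ during episode $n$. By Lemma \ref{lem:errors}, $\sum_nT_n(a_n^2+a_{n+1}^2)$ has finite expectation, so (F2) applies again.

\subsubsection{Identification of the limit}
We have shown that $V(z_t)-\sum_{k=t_0}^{t-1}\alpha_k\bar F(\theta_k)$ has a finite limit. Since $V\ge0$ and $\bar F\le0$ on $\Theta$, it follows that $\sum_t\alpha_t|\bar F(\theta_t)|<\infty$ and that $V(z_t)$ converges. If the limit were positive, $\theta_t$ would eventually stay in a compact subset of $\Theta\setminus\{\theta^*\}$. There $\bar F$ is bounded away from zero by \eqref{eq:meandrift}, which contradicts $\sum_t\alpha_t=\infty$. Hence $\theta_t\to\theta^*$. The two special cases in the theorem follow from Remark \ref{rem:examples}.

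If all policies are proper, every reachable pair leads to a restart, and from there to every reachable pair. The reachable pairs thus form a single closed class $J$, and we may take $t_0=0$ and $\Theta=\theta_0+W_J$. The vector $\eta_{\pi_\theta}$ is invariant for $\bar P_\theta$, so it is proportional to $\mu_\theta$. Consequently $h(\theta)$ is a positive multiple of the left side of \eqref{eq:pbe}. By \eqref{eq:meandrift}, its only zero in $\Theta$ is $\theta^*$.\qed

\begin{rem}\label{rem:euclid}
The bound $L\le L_0$ entered only through Lemma \ref{lem:mean}, and the argument above also works with $V(z)=\norm z^2$. In a random horizon problem, all three versions therefore converge for any $L$, provided that some $\theta^*\in\Theta$ satisfies $(\theta-\theta^*)^\top h(\theta)<0$ on $\Theta\setminus\{\theta^*\}$. This is the condition verified in \cite{palmborg}. So the online algorithm also converges for every policy covered by the proof given there.
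\end{rem}

\subsection{Proof of Theorem \ref{thm:sharp}}
Both examples use cyclic negative feedback between three coordinates, a familiar source of oscillation. A three-way cycle also drives the example for aggregated Q-learning in \cite{satpathy}. Indices are taken modulo $3$. Let $\mathbf e_i$ be the coordinate vectors, let $\theta(i)$ be the coordinates of $\theta$, and put $u_i(\theta)=-\tanh(3\theta(i+1))$. In this proof, $h(\theta)$ denotes the expected change of the weights over an episode started at $\theta$, divided by the step size.

For (i), take one non-terminal state and seven actions, all of which terminate. For $i\in\{1,2,3\}$ and $\sigma=\pm1$, the action $(i,\sigma)$ has feature $\mathbf e_i$, reward $2\sigma$ and probability $\varepsilon(2+\sigma u_i(\theta))$. The seventh action has feature zero, reward zero and probability $1-12\varepsilon$. This policy is $\varepsilon$-soft, and
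\[
\norm{\pi_\theta-\pi_{\theta'}}^2=2\varepsilon^2\sum_i(u_i(\theta)-u_i(\theta'))^2\le18\varepsilon^2\norm{\theta-\theta'}^2 .
\]
The mean update is $h_i(\theta)=4\varepsilon(u_i(\theta)-\theta(i))$.

For (ii), start uniformly in a state $i\in\{1,2,3\}$. The action $\sigma=\pm1$ has feature $-\sigma\mathbf e_{i+1}/5$ and reward zero, and leads to a state $s_{i,\sigma}$. In that state both actions have feature $\mathbf e_i$ and reward $\sigma$, and both terminate. Under the softmax policy with $\beta=15$, the first action has mean $u_i(\theta)$. The first update changes only $\theta(i+1)$ and the second depends only on $\theta(i)$, so versions (B) and (C) coincide. The change over the episode is the step size times
\[
-\tfrac{\sigma}{5}\big(\theta(i)+\tfrac\sigma5\theta(i+1)\big)\mathbf e_{i+1}+(\sigma-\theta(i))\mathbf e_i .
\]
Hence
\[
3h_i(\theta)=u_i(\theta)-\tfrac{26}{25}\theta(i)+\tfrac15\theta(i-1)\tanh(3\theta(i)).
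\]
At a zero of $h$, this equation for the largest coordinate in absolute value gives $\max_i|\theta(i)|\le5/4$. The last term is then at most $\frac34|\theta(i)|$ in absolute value.

In both examples, $h(\theta)=0$ therefore implies $\operatorname{sgn}\theta(i+1)=-\operatorname{sgn}\theta(i)$ for all $i$. On a cycle of length three this forces $\theta=0$. Let $v_n$ be the weights at the start of episode $n$, and write
\[
v_{n+1}=v_n+n^{-1}(h(v_n)+\xi_{n+1}).
\]
On the event that $v_n$ converges, $\sum_n\xi_{n+1}/n$ converges almost surely by (F2), and hence so does $\sum_nh(v_n)/n$. The limit must then be a zero of $h$, that is, the origin.

The Jacobian of $h$ at the origin is a positive multiple of $-c_0I-3\Sigma$, where $\Sigma$ is the cyclic shift and $c_0\in\{1,26/25\}$. The latter matrix has two eigenvalues with real part $3/2-c_0>0$. At the origin, the noise takes each of the values $\pm2\mathbf e_i$ in (i), and $\pm\mathbf e_i$ in (ii), with positive probability. There are finitely many outcomes of an episode, and their probabilities and noise values are continuous in $\theta$. The noise conditions of Theorem \ref{thm:pem} thus hold near the origin, and $\Prob(v_n\to0)=0$.\qed

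\section{Discussion}\label{sec:disc}
Boundedness of linear SARSA requires neither exploration nor regularity of the policy. It rests on one property of the algorithm: the pair used as the target of one update is the pair updated next. In particular, Theorem \ref{thm:stab} covers exploration rates that decay to zero, which the convergence results in \cite{melo,palmborg,pp} do not. Convergence to a point does require a restriction on the policy. Theorems \ref{thm:conv} and \ref{thm:sharp} show that small relative changes in the action probabilities are sufficient, while small absolute changes are not.

The threshold $L_0$ can be computed from the features, the number of states, a reward bound and a bound on the expected horizon. It is, however, exponentially small in $d$, and we claim optimality only for the dependence of $C_0=\varepsilon L_0$ on $\varepsilon$. In a well-explored problem an eigenvalue condition may allow a larger Lipschitz constant, and Remark \ref{rem:euclid} then applies. We do not know whether $B$ can be replaced by a polynomial in $d$, $H$ and $1/\nu$.

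The results are asymptotic, so they do not replace the finite-time bounds known for projected algorithms \cite{mangold,zhang,zou}. We have not treated eligibility traces. Nor do the results say that the limiting policy is close to optimal, and the examples in \cite{gt} suggest that such a guarantee would need further assumptions on the features.

\appendix
\section{Proofs of Lemmas \ref{lem:errors} and \ref{lem:w}}\label{app}

\subsection{Proof of Lemma \ref{lem:errors}}
In version (A) we have $\ell_t=0$ and $\sum_t\omega_t\le\alpha_0$, so the claim follows from Assumption \ref{as:step}.

In (B) and (C) all policies are proper, so \eqref{eq:tau} holds with $\gamma=1$ for some function $\tau_1:\cS\to[1,H_1]$. Set $\tau_1=0$ at terminal states. Within an episode, the elapsed time plus $\tau_1$ at the current state is a non-negative supermartingale under every behaviour. Thus, given any history, the expected remaining length of the episode is at most $H_1$. Repeated use of Markov's inequality gives
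\[
\Prob(T_n>k\lceil2H_1\rceil)\le2^{-k},\qquad k\ge0 .
\]
Hence $\sup_n\E[T_n^2]<\infty$, and $\sum_na_n^2T_n^2<\infty$ almost surely. In particular $\sum_t\alpha_t^2=\sum_na_n^2T_n<\infty$, while $\sum_t\alpha_t\ge\sum_na_n=\infty$. This settles (B).

In (C), for $t$ in episode $n$,
\[
\norm{\theta_t-\tilde\theta_t}\le a_nT_n(r_{\max}+2\norm{\tilde\theta_t})
\le a_nT_n\big(r_{\max}+2\norm{\theta_t}+2\norm{\theta_t-\tilde\theta_t}\big).
\]
Almost surely $a_nT_n\le1/4$ for all large $n$, and then $\ell_t\le c\,a_nT_n$. So $(\ell_t)$ is bounded, and each late episode contributes at most $c\,a_n^2T_n^2$ to $\sum_t\alpha_t\ell_t$. It follows that $\sum_te_t<\infty$.\qed

\subsection{Proof of Lemma \ref{lem:w}}
By \eqref{eq:tau},
\[
\gamma\sum_{s'\in\cS}p(s'\mid s,a)w(s')\le1+\frac{\tau(s)-1}{2H^2}=w(s)-4\kappa .
\]
Since $1\le w(s)\le1+1/(2H)$, we also have
\[
w(s)+\frac1{w(s)}-2=\frac{(w(s)-1)^2}{w(s)}\le\frac1{4H^2}=2\kappa .
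\]
Adding the two inequalities gives the claim.\qed

\end{document}
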